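# PROJECTION METHODS WITH UNBOUNDED INNER LOOPS AND A SHARP WEAK CONVERGENCE THEOREM FOR GENERALIZED HYBRID MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the displacement bound $(E_1)$ can be removed from a weak convergence theorem of Kubota, Takahashi and Takeuchi [Sci. Math. Jpn. 79 (2016), 79–92], its other hypotheses being kept. For the class of $(\alpha,\beta)$-generalized hybrid mappings, this is possible if and only if $\beta<1$ or $\alpha<\beta$. It is also possible under Suzuki's Condition (C), but not under the condition of García-Falset, Llorens-Fuster and Suzuki, even with constant $1$. Our counterexamples merely repeat the extragradient step $m_n$ times before applying the mapping $S$. In particular, for each $\varepsilon>0$ there is a nonspreading, $(1+\varepsilon)$-Lipschitz continuous mapping $S$ on $\ell^2$ for which this method, with $m_n=O(n^{1+\varepsilon})$, converges weakly to a point not fixed by $S$, although a common solution exists. Such a wrong limit is impossible if $m_n=O(n)$.

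2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Extragradient method, Condition (E), generalized hybrid mapping, nonspreading mapping, weak convergence, counterexample.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C$ is a non-empty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $F(S)$ for the fixed point set of a mapping $S:C\to C$. We call $S$ quasi-nonexpansive if it has a fixed point and does not increase the distance to any fixed point. We call $I-S$ demiclosed at $0$ if $x_n\rightharpoonup u$ and $x_n-Sx_n\to0$ imply $u\in F(S)$.

A mapping $A:C\to H$ is monotone if $\langle x-y,Ax-Ay\rangle$ is always non-negative. It is $\nu$-inverse strongly monotone, where $\nu>0$, if this quantity is at least $\nu\|Ax-Ay\|^2$. For $a>0$ we put
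$$VI(C,A)=\{u\in C:\langle y-u,Au\rangle\ge0,\ \forall y\in C\},$$
$$V_a=P_C(I-aA),\qquad U_a=P_C(I-aAV_a).$$
The mapping $U_a$ is the extragradient step of Korpelevich [12].

A point of $F(S)\cap VI(C,A)$ is often sought by choosing $x_1\in C$ and mappings $W_n:C\to C$, and setting
$$y_n=V_{a_n}x_n,\qquad z_n=W_nx_n,\qquad x_{n+1}=\lambda_nSz_n+(1-\lambda_n)x_n. \tag{1.1}$$
We refer to the following as the *standing assumptions*: $A$ is monotone and $k$-Lipschitz continuous, $F(S)\cap VI(C,A)\neq\emptyset$, $\inf_na_n>0$, and $\{\lambda_n\}$ lies in a compact subinterval of $(0,1)$.

In 2003, Takahashi and Toyoda [17] treated $W_n=V_{a_n}$ for an inverse strongly monotone $A$ and a nonexpansive $S$. The extragradient version appeared in 2006.

**Theorem 1.1** (Nadezhkina and Takahashi [14]). *Under the standing assumptions, suppose that $S$ is nonexpansive, $\sup_na_n<1/k$ and $W_n=U_{a_n}$. Then the three sequences in (1.1) have a common weak limit in $F(S)\cap VI(C,A)$.*

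Kubota, Takahashi and Takeuchi [13] isolated two properties of $\{U_{a_n}\}$, which they called Condition (E). There are $M_1,M_2>0$ such that, for all $n$, $x\in C$ and $u\in VI(C,A)$,

$(E_1)$ $\quad\|W_nx-x\|\le M_1\|V_{a_n}x-x\|$;

$(E_2)$ $\quad\|x-V_{a_n}x\|^2\le M_2(\|x-u\|^2-\|W_nx-u\|^2)$.

They also required $W_n$ to be quasi-nonexpansive. This follows from $(E_2)$, which forces $F(W_n)=F(V_{a_n})=VI(C,A)$.

**Theorem 1.2** ([13, Theorem 4.2]). *Under the standing assumptions, suppose that $S$ is quasi-nonexpansive, $I-S$ is demiclosed at $0$, and $\{W_n\}$ satisfies $(E_1)$ and $(E_2)$. Then the three sequences in (1.1) have a common weak limit in $F(S)\cap VI(C,A)$.*

The two properties behave differently when more work is spent on the variational inequality. If $W_n=U_{a_n}^{m_n}$ is an inner loop of $m_n$ extragradient steps, then $(E_2)$ persists, but $(E_1)$ may be lost when $\{m_n\}$ is unbounded. Theories based on strongly nonexpansive or uniformly strongly quasi-nonexpansive sequences [2, 5] do not cover such loops either. Indeed, in Lemma 3.6 the decrease of the distance to a solution tends to $0$, while $W_nx_n-x_n$ does not tend to $0$ even weakly. For related work on unrestricted products of nonexpansive mappings, see Dye and Reich [6].

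Prompted by this, we decide whether $(E_1)$ is needed for each of the three classes of mappings to which Theorem 1.2 is applied in [13]. For a nonexpansive $S$, it can be removed by a short argument of Opial's type. For generalized hybrid mappings the answer depends on the parameters: $(E_1)$ is superfluous for hybrid mappings, but not for nonspreading mappings, which lie exactly on the boundary.

Our counterexamples use only the inner loops $U_a^{m}$ or $V_a^{m}$ of one explicit mapping $A$. The ideas of moving an orbit slowly along the unit sphere and of extending a mapping from its orbit go back to Genel and Lindenstrauss [8]; see also Hundal [9]. Curves with translation-invariant inner products were used by Bauschke and Tung [4]. Those examples concern the failure of strong convergence, whereas here the weak limit itself is wrong.

## 2. Preliminaries

Following Kocourek, Takahashi and Yao [10], we call $S:C\to C$ $(\alpha,\beta)$-generalized hybrid, where $\alpha,\beta\in\mathbb R$, if
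$$\Lambda(x,y):=\beta\|Sx-y\|^2+(1-\beta)\|x-y\|^2-\alpha\|Sx-Sy\|^2-(1-\alpha)\|x-Sy\|^2\ge0$$
for all $x,y\in C$. The pairs $(1,0)$, $(\frac32,\frac12)$ and $(2,1)$ give the nonexpansive, hybrid [16] and nonspreading [11] mappings. The pair $(2-\lambda,1-\lambda)$ gives the $\lambda$-hybrid mappings of [1].

As in [1], it is convenient to work with displacements. Put $B=I-S$ and $\delta(x)=\|x\|^2-\|Sx\|^2$. Expanding the squares, we obtain
$$\Lambda(x,y)=(\alpha-\beta)\delta(x)+\delta(y)+2\Lambda_0(x,y), \tag{2.1}$$
where
$$\begin{aligned}\Lambda_0(x,y)&=\alpha\langle Bx,By\rangle-(\alpha-\beta)\langle Bx,y\rangle-\langle By,x\rangle\\&=(\beta-1)\langle Bx,By\rangle-(\alpha-\beta)\langle Bx,Sy\rangle-\langle By,Sx\rangle.\end{aligned} \tag{2.2}$$

Suzuki's Condition (C) [15] requires $\|Sx-Sy\|\le\|x-y\|$ whenever $\frac12\|x-Sx\|\le\|x-y\|$. The condition of García-Falset, Llorens-Fuster and Suzuki [7], with constant $\mu\ge0$, is
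$$\|x-Sy\|\le\mu\|x-Sx\|+\|x-y\|,\quad\forall x,y\in C. \tag{2.3}$$
Taking $y=x$ shows that $\mu<1$ forces $S=I$. All three classes are invariant under translation of the origin, and their members are quasi-nonexpansive as soon as they have a fixed point. The fixed point set of a quasi-nonexpansive mapping is closed and convex.

We use two classical facts. By Opial's lemma [3], a sequence converges weakly to a point of a non-empty set $F$ if its distance to each point of $F$ is non-increasing and all its weak cluster points lie in $F$. By the Kirszbraun–Valentine theorem [18], a Lipschitz continuous mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**Lemma 2.1** ([13, Lemma 3.2]). *Let $A$ be monotone and Lipschitz continuous, $VI(C,A)\ne\emptyset$ and $\inf_na_n>0$. If $\{x_n\}\subset C$ is bounded and $x_n-V_{a_n}x_n\to0$, then all weak cluster points of $\{x_n\}$ lie in $VI(C,A)$.*

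**Lemma 2.2.** *Let $VI(C,A)\neq\emptyset$, $0<c\le a_n\le d$, and assume one of the following:*

(a) *$A$ is monotone and $k$-Lipschitz continuous, $d<1/k$ and $G_n=U_{a_n}$;*

(b) *$A$ is $\nu$-inverse strongly monotone, $d<2\nu$ and $G_n=V_{a_n}$.*

*Then $\{G_n\}$ satisfies $(E_1)$ and $(E_2)$, and $\{G_n^{m_n}\}$ satisfies $(E_2)$ for any positive integers $m_n$.*

*Proof.* In case (a), the first assertion is [13, Lemma 3.6]. In case (b), $(E_1)$ is trivial. For $u\in VI(C,A)$, the firm nonexpansiveness of $P_C$ gives
$$\|V_ax-u\|^2\le\|x-u\|^2-a(2\nu-a)\|Ax-Au\|^2-\|x-V_ax-a(Ax-Au)\|^2.$$
This yields $(E_2)$ with $M_2=2\max\{1,d/(2\nu-d)\}$. The last assertion follows from $\|G_n^{m_n}x-u\|\le\|G_nx-u\|$. □

## 3. Lemmas

We begin with what can be deduced from $(E_2)$ alone.

**Lemma 3.1.** *Under the standing assumptions, let $S$ be quasi-nonexpansive, let $\{W_n\}$ satisfy $(E_2)$, and let $w\in F(S)\cap VI(C,A)$. Then the following hold for (1.1):*

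(1) *$\{\|x_n-w\|\}$ is non-increasing, $\|Sz_n-w\|\le\|z_n-w\|\le\|x_n-w\|$, and $\sum_n(\|x_n-w\|^2-\|Sz_n-w\|^2)<\infty$;*

(2) *$x_n-Sz_n\to0$ and $x_n-y_n\to0$;*

(3) *if $x_{n_j}\rightharpoonup u$ and $z_{n_j}\rightharpoonup z$, then $u\in VI(C,A)$ and $\langle z-u,u-w\rangle\ge0$.*

*Proof.* The two inequalities in (1) follow from the hypotheses on $S$ and $W_n$. The identity
$$\|x_n-w\|^2-\|x_{n+1}-w\|^2=\lambda_n(\|x_n-w\|^2-\|Sz_n-w\|^2)+\lambda_n(1-\lambda_n)\|x_n-Sz_n\|^2$$
gives the rest of (1) and $x_n-Sz_n\to0$. Then $(E_2)$ gives $x_n-y_n\to0$. In (3), we have $u\in VI(C,A)$ by Lemma 2.1. Hence
$$0\le\|x_n-u\|^2-\|z_n-u\|^2=\|x_n-w\|^2-\|z_n-w\|^2+2\langle z_n-x_n,u-w\rangle,$$
and we pass to the limit along $\{n_j\}$. □

This suggests a strengthening of demiclosedness. We say that a quasi-nonexpansive mapping $S$ has *Property (P)* if $z=u\in F(S)$ whenever $w\in F(S)$ and $\{z_n\}\subset C$ satisfy
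$$z_n\rightharpoonup z,\quad Sz_n\rightharpoonup u,\quad\|z_n-w\|^2-\|Sz_n-w\|^2\to0,\quad\langle z-u,u-w\rangle\ge0. \tag{3.1}$$

**Lemma 3.2.** *Let $S:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $\beta<1$ and $F(S)\ne\emptyset$. Then $S$ has Property (P).*

*Proof.* Since $\Lambda(x,x)=(\alpha+\beta-1)\|Bx\|^2$, we have $S=I$ if $\alpha+\beta<1$. So assume $\alpha+\beta\ge1$. Then $1+\alpha-\beta>\alpha>0$.

Suppose that (3.1) holds with $w=0$, and put $v=z-u$. Then $Bz_n\rightharpoonup v$ and $\delta(z_n)\to0$. Letting $n\to\infty$ in $\Lambda(z_n,y)\ge0$, we obtain
$$\alpha\langle v,By\rangle-(\alpha-\beta)\langle v,y\rangle-\langle By,z\rangle+\tfrac12\delta(y)\ge0,\quad\forall y\in C. \tag{3.2}$$
Put $y=z_n$ and pass to the limit again. Since $\langle v,z\rangle=\|v\|^2+\langle v,u\rangle\ge\|v\|^2$, we get
$$\alpha\|v\|^2\ge(1+\alpha-\beta)\langle v,z\rangle\ge(1+\alpha-\beta)\|v\|^2.$$
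Thus $v=0$. Now (3.2) with $y=z$ reads $-\frac12\|Bz\|^2\ge0$, so $z\in F(S)$. □

**Lemma 3.3.** *Let $S:C\to C$ be $(\alpha,\beta)$-generalized hybrid with $\beta\ge1$, $\alpha<\beta$ and $F(S)\neq\emptyset$. Then $S$ is an isometry. In particular, $S$ has Property (P).*

*Proof.* The last assertion follows from the first by Lemma 3.2 with the pair $(1,0)$. All orbits of $S$ are bounded, and we have seen that $S=I$ if $\alpha+\beta<1$.

Suppose that $\alpha+\beta=1$. Then
$$\Lambda(x,y)=\beta(\|Sx-y\|^2-\|x-Sy\|^2)+(\beta-1)(\|Sx-Sy\|^2-\|x-y\|^2),$$
and $y=Sx$ gives
$$\beta\|x-S^2x\|^2\le(\beta-1)(\|Sx-S^2x\|^2-\|x-Sx\|^2). \tag{3.3}$$
If $\beta=1$, then $S^2=I$, and $\Lambda(x,Sy)\ge0$ gives $\|Sx-Sy\|\ge\|x-y\|$. If $\beta>1$, this last inequality follows from $\Lambda(x,y)+\Lambda(y,x)\ge0$. The numbers $\|S^jx-S^{j+2}x\|^2$ are then non-decreasing in $j$, and summable by (3.3), so again $S^2=I$. An involution which does not decrease distances is an isometry.

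Suppose finally that $\alpha+\beta>1$. We show that $S=I$. Fix $x\in C$ and put
$$D(i,j)=\|S^ix-S^jx\|^2,\qquad\Delta_N(m)=\sum_{j=0}^{N-1}D(j,j+m).$$
The function $D$ is bounded. By Minkowski's inequality,
$$\big|\Delta_N(m+1)^{1/2}-\Delta_N(m)^{1/2}\big|\le\Delta_{N+m}(1)^{1/2}. \tag{3.4}$$
For a sequence $\Delta$ and $m\ge1$, write
$$J\Delta(m)=\beta\Delta(m-1)+(1-\alpha)\Delta(m),\qquad J'\Delta(m)=\beta\Delta(m)+(1-\alpha)\Delta(m-1).$$
Summing $\Lambda(S^jx,S^{j+m}x)\ge0$ and $\Lambda(S^{j+m}x,S^jx)\ge0$ over $0\le j<N$ gives, respectively,
$$J\Delta_N(m)-J\Delta_N(m+1)\ge R_0(m)-R_N(m), \tag{3.5}$$
$$J'\Delta_N(m+1)-J'\Delta_N(m)\ge-K, \tag{3.6}$$
where $R_j(m)=\beta D(j,j+m-1)-\alpha D(j,j+m)$ and $K$ is a constant. Also, if $\Delta\geq 0$ and consecutive values of $\Delta^{1/2}$ differ by at most $L$, then
$$J\Delta(m)\ge(1+\beta-\alpha)\Delta(m)-2\beta L\,\Delta(m)^{1/2}. \tag{3.7}$$

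Assume that $\Delta_N(1)\to\infty$. By (3.4), along a subsequence, $\Delta_N(m)/\Delta_N(1)$ converges for every $m$ to some $\Delta(m)$. We have $\Delta(0)=0$, $\Delta(1)=1$, and (3.7) holds with $L=1$. By (3.5) and (3.6),
$$J\Delta(m)\le J\Delta(1)=1-\alpha,\qquad J'\Delta(m)\ge J'\Delta(1)=\beta.$$
The first inequality and (3.7) show that $\Delta$ is bounded. Subtracting the two inequalities gives
$$(\alpha+\beta-1)(\Delta(m)-\Delta(m-1))\ge\alpha+\beta-1.$$
Thus $\Delta(m)\ge m$, which is impossible.

Hence $\Delta(m):=\lim_N\Delta_N(m)$ is finite for $m=1$, and by (3.4) for every $m$. In particular, $R_N(m)\to0$. By (3.4) and (3.7), $J\Delta$ is bounded below. Letting $N\to\infty$ in (3.5) and summing over $1\le m\le M$, we get
$$(\beta-\alpha)\sum_{m=1}^{M-1}D(0,m)\le J\Delta(1)-J\Delta(M+1)+\alpha D(0,M).$$
The right side is bounded above, so $S^mx\to x$. Since $x$ was arbitrary, we also have $S^m(Sx)\to Sx$. Therefore $Sx=x$. □

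**Lemma 3.4.** *Let $S:C\to C$ satisfy Condition (C) with $F(S)\ne\emptyset$. Then $S$ has Property (P).*

*Proof.* Suppose that (3.1) holds with $w=0$. Let $y\in C$ satisfy $\frac12\|y-Sy\|<\|z-y\|$. Since $\liminf_n\|z_n-y\|\ge\|z-y\|$, Condition (C) gives $\|Sy-Sz_n\|\le\|y-z_n\|$ for large $n$. Hence
$$\|Sy\|^2-2\langle u,Sy\rangle\le\|y\|^2-2\langle z,y\rangle. \tag{3.8}$$

Let $t_0$ be the largest $t\in[0,1]$ with $tu\in F(S)$, and assume $t_0<1$. Then $u\ne0$. Take $y=tu$ with $0<t-t_0<1-t$. By quasi-nonexpansiveness and $\langle z-u,u\rangle\ge0$,
$$\tfrac12\|y-Sy\|\le(t-t_0)\|u\|<(1-t)\|u\|\le\|z-y\|.$$
So (3.8) applies. As $\langle z,y\rangle\ge\langle u,y\rangle$, it gives $\|Sy-u\|\le(1-t)\|u\|$. Together with $\|Sy\|\le t\|u\|$, this forces $Sy=y$, contrary to the choice of $t_0$. Thus $u\in F(S)$.

Now $0\le\|z_n-u\|^2-\|Sz_n-u\|^2\to-2\langle z-u,u\rangle\le0$, so (3.1) also holds with $u$ in place of $w$. After a translation we may assume $u=w=0$. If $z\ne0$, then (3.8) applies to $y=z/3$ and gives $\|Sy\|^2<0$. Hence $z=u$. □

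We next prepare the counterexamples. Let $H_0=\mathbb R\times\mathbb R\times\ell^2$, a Hilbert space isometric to $\ell^2$. Define
$$Q\big(s,t,(\xi^0,\xi^1,\dots)\big)=\Big(s,\sqrt{t^2+(\xi^0)^2},(\xi^1,\xi^2,\dots)\Big),\qquad A_0=I-Q.$$
The mapping $Q$ is nonexpansive and preserves the norm. Hence $A_0$ is $\frac12$-inverse strongly monotone and $2$-Lipschitz continuous, $0\in VI(H_0,A_0)$, and
$$2\langle A_0x,x\rangle=\|A_0x\|^2. \tag{3.9}$$
For $a\in(0,\frac12)$, the symbol $G_a$ denotes either $V_a$ or $U_a$ for the problem $(H_0,A_0)$. The choice is arbitrary but fixed.

For $\sigma\ge0$, put
$$\omega(\sigma)=\frac1{\cosh\sigma}(1,\tanh\sigma,\tanh^2\sigma,\dots)\in\ell^2.$$
Summing a geometric series, we find
$$\langle\omega(\sigma),\omega(\sigma')\rangle=1/\cosh(\sigma-\sigma'). \tag{3.10}$$
The following lemma says that a long inner loop transfers norm from the third component to the second with almost no loss.

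**Lemma 3.5.** *Let $a\in(0,\frac12)$, $h=1/\cosh\sigma\le\frac12$ and $q=\tanh\sigma$. Put $\theta=1-a(1-q)$ if $G_a=V_a$, and $\theta=1-a(1-q)+a^2(1-q)^2$ if $G_a=U_a$. If $\theta^m\ge\frac34$, then there is $t\ge0$ such that, for all $s\in\mathbb R$ and $r>0$,*
$$G_a^m(s,0,r\omega(\sigma))=(s,tr,\theta^mr\omega(\sigma)),\qquad0\le1-t^2-\theta^{2m}\le100h^2\log(1+1/h).$$

*Proof.* The first coordinate plays no role and $G_a$ is positively homogeneous, so we may start from $(0,0,\omega(\sigma))$. For $t,r\ge0$, identify $(0,t,r\omega(\sigma))$ with $(t,r)$. Then
$$A_0(t,r)=(-f(t,r),(1-q)r),\qquad f(t,r)=\sqrt{t^2+h^2r^2}-t\ge0.$$
We have $G_ax=x-aA_0\tilde x$, where $\tilde x=x$ or $\tilde x=V_ax$. It follows that $G_a^j(0,1)=(t_j,\theta^j)$ with $0=t_0\le t_1\le\cdots$.

Fix $j<m$ and let $x=(t_j,\theta^j)$. Since $V_a$ and $U_a$ do not increase the norm, both $x$ and $\tilde x$ are points $(t,r)$ of the unit disc with $t\ge t_j$ and $r\ge\frac12$. At such points, using $1-q\le h^2$, we have
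$$\frac{(1-q)r}4\le\frac{h^2r^2}2\le f(t,r)\le f(t_j,1)\le\frac{h^2}{t_j+h},$$
and so $\|A_0(t,r)\|\le5f(t,r)$. Moreover, $t_{j+1}-t_j=af(\tilde x)\le h$ and $\|x-\tilde x\|\le\frac12\|A_0x\|$. By (3.9),
$$\begin{aligned}\|x\|^2-\|G_ax\|^2&\le a\|A_0\tilde x\|\big(\|A_0\tilde x\|+\|A_0x\|\big)\\&\le50h^2\,\frac{t_{j+1}-t_j}{t_j+h}\le100h^2\int_{t_j}^{t_{j+1}}\frac{dt}{t+h}.\end{aligned}$$
Summation over $j<m$ finishes the proof, since $t_m\le1$. □

**Lemma 3.6.** *Let $\gamma\in(1,2)$, $b\in(0,1]$ and $s\in\mathbb R$. Put*
$$\sigma_n=\tfrac\gamma2\log n,\qquad\xi_n=(1+n^{(1-\gamma)/2})\,\omega(\sigma_n),\qquad m_n=\lceil b\cosh^2\sigma_n\rceil,$$
$$x_n=(s,0,\xi_n),\qquad v_n=2x_{n+1}-x_n,\qquad d_n=\xi_{n+1}-\xi_n.$$
*Then $m_n=O(n^\gamma)$, $\|\xi_n\|\to1$ and $\xi_n\rightharpoonup0$. Furthermore, the following hold, uniformly in $a\in(0,\frac12)$, with $\rho=e^{-ab/2}$:*

(1) *$\|d_n\|=O(1/n)$, and there are $c_0,K>0$ such that, for $l>n$,*
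$$\|\xi_l-\xi_n\|\ge c_0(1-n/l),\qquad\|d_l-d_n\|\le\frac Kn(1-n/l);$$

(2) *for large $n$, $G_a^{m_n}x_n=(s,t_n,\rho_n\xi_n)$, where $\rho_n=\rho+O(n^{-\gamma})$ and $t_n\to\sqrt{1-\rho^2}$;*

(3) *for large $n$, $\|v_n\|\le\|G_a^{m_n}x_n\|$.*

*Proof.* The first assertions are clear, since each coordinate of $\xi_n$ tends to $0$.

The curve $\omega$ is smooth, and $\|\omega'\|$ and $\|\omega''\|$ are constant by (3.10). Regarded as a function of a real variable $n\ge1$, $\xi_n$ therefore has first derivative $O(1/n)$ and second derivative $O(1/n^2)$. This gives both estimates for $d_n$. By (3.10),
$$\|\xi_l-\xi_n\|\ge\|\omega(\sigma_l)-\omega(\sigma_n)\|\ge c_0\min\{1,\log(l/n)\}\ge c_0(1-n/l),$$
which proves (1).

Apply Lemma 3.5 with $\sigma=\sigma_n$, so that $h^2$ has exact order $n^{-\gamma}$. Since $\log\theta=-ah^2/2+O(h^4)$, we have $\theta^{m_n}=\rho+O(n^{-\gamma})$, where $\rho\ge e^{-1/4}>\frac34$. We obtain (2), and also
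$$\|x_n\|^2-\|G_a^{m_n}x_n\|^2=O(n^{-\gamma}\log n).$$
On the other hand,
$$\|x_n\|^2-\|v_n\|^2=2(\|\xi_n\|^2-\|\xi_{n+1}\|^2)-2\|d_n\|^2=(2\gamma-2+o(1))\,n^{-(1+\gamma)/2}.$$
Since $(1+\gamma)/2<\gamma$, (3) follows. □

The last ingredient is a mapping of the plane. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. In $\ell^2$, positive parts and inequalities are taken coordinatewise.

**Lemma 3.7.** *Let $\alpha\ge\beta\ge1$ and $\kappa=\min\{\alpha-1,1/\alpha\}$. For $p=(s,t)\in\mathbb R^2$, put*
$$\varphi=\tfrac12(s-t_--\kappa t_+)_+,\qquad Tp=(s-\varphi,\,-t_--\varphi).$$
*Then $T$ is nonexpansive, $\|p\|^2-\|Tp\|^2\ge t_+^2$, and the expression (2.2) formed with $T$ is non-negative on $\mathbb R^2\times\mathbb R^2$.*

*Proof.* The difference of the two coordinates of $Tp$ is $s+t_-$, and their sum is $\min\{s-t_-,\kappa t_+\}$. Writing $[\,\cdot\,]$ for the increment between $p$ and $p'=(s',t')$, we get
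$$2\|Tp-Tp'\|^2\le[s+t_-]^2+[s-t_-]^2+\kappa^2[t_+]^2\le2\|p-p'\|^2.$$

Next, $p-Tp=(\varphi,t_++\varphi)$. With $\varphi'$ denoting the value of $\varphi$ at $p'$, this gives
$$\langle p-Tp,\,p'-Tp'\rangle\ge\varphi t'_++t_+\varphi',$$
$$\langle p-Tp,\,Tp'\rangle=\varphi\min\{s'-t'_-,\kappa t'_+\}-t_+(t'_-+\varphi')\le\kappa\varphi t'_+-t_+\varphi'.$$
The last inequality is an equality when $p'=p$. Hence
$$\|p\|^2-\|Tp\|^2=2\varphi^2+t_+^2+2\kappa\varphi t_+\ge t_+^2.$$
Finally, the second form of (2.2) is at least
$$(\beta-(\alpha-\beta)\kappa)\,\varphi t'_++(\alpha-1-\kappa)\,t_+\varphi',$$
which is non-negative by the choice of $\kappa$. □

## 4. Main Results

We first remove $(E_1)$ from Theorem 1.2.

**Theorem 4.1.** *Under the standing assumptions, let $\{W_n\}$ satisfy $(E_2)$. Suppose that $S:C\to C$ satisfies Condition (C), or is $(\alpha,\beta)$-generalized hybrid with $\beta<1$ or $\alpha<\beta$. Then the three sequences in (1.1) have a common weak limit in $F(S)\cap VI(C,A)$.*

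*Proof.* By Lemmas 3.2–3.4, $S$ has Property (P). By Lemma 3.1, $\{x_n\}$ and $\{z_n\}$ are bounded. Consider any subsequence along which $x_n\rightharpoonup u$ and $z_n\rightharpoonup z$. Lemma 3.1 shows that $u\in VI(C,A)$ and that (3.1) holds along this subsequence. Hence $z=u\in F(S)$.

Thus all weak cluster points of $\{x_n\}$ lie in $F(S)\cap VI(C,A)$, and $z_n-x_n\rightharpoonup0$. The conclusion follows from Opial's lemma and $x_n-y_n\to0$. □

For every remaining pair $(\alpha,\beta)$ the conclusion fails, even for inner loops with a constant step and a mapping which is nearly nonexpansive.

**Theorem 4.2.** *Let $\alpha\ge\beta\ge1$, $\varepsilon>0$, $\gamma>1$ and $a\in(0,\frac12)$. Let $C=H_0$ and $A=A_0$. Then there exist a $(1+\varepsilon)$-Lipschitz continuous $(\alpha,\beta)$-generalized hybrid mapping $S:H_0\to H_0$ with $0\in F(S)\cap VI(C,A)$, positive integers $m_n=O(n^\gamma)$, and a starting point such that (1.1), with*
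$$a_n=a,\qquad W_n=G_a^{m_n},\qquad\lambda_n=\tfrac12,$$
*satisfies $x_n\rightharpoonup u$ and $z_n\rightharpoonup z$ with $u\ne z$. If $(\alpha,\beta)\ne(1,1)$, then moreover $u\notin F(S)$.*

*Proof.* We may assume $\gamma<2$. Choose $b\in(0,1]$ so small that $\rho=e^{-ab/2}$ and $\tau=\sqrt{1-\rho^2}$ satisfy $25\tau\le\varepsilon$. Take $\kappa$ and $T$ from Lemma 3.7, and the sequences of Lemma 3.6 with $s=\kappa\tau/2$. For large $n$, put
$$\eta_n=\rho_n\xi_n,\qquad z_n=G_a^{m_n}x_n=(s,t_n,\eta_n),\qquad g_n=2d_n+(1-\rho_n)\xi_n.$$
Then $v_n=(s,0,\eta_n+g_n)$. We shall construct $S$ with $Sz_n=v_n$.

We first interpolate the data $\eta_n\mapsto g_n$. By Lemma 3.6 (1), $\|\xi_l-\xi_n\|\ge c_0/(n+1)$ for $l>n$, while $\rho_n-\rho=o(1/n)$. Using also the estimate for $d_l-d_n$, we see that, as $n\to\infty$ and uniformly in $l>n$,
$$\|\eta_l-\eta_n\|=(\rho+o(1))\|\xi_l-\xi_n\|,\qquad\|g_l-g_n\|=(1-\rho+o(1))\|\xi_l-\xi_n\|.$$
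Since $\rho>\frac34$, we have $1-\rho<(1-\rho)/\rho<\tau^2$. Since $\tanh$ is increasing, $\xi_{n+1}\ge(1-o(1))\xi_n$ coordinatewise, and so $g_n\ge0$ for large $n$. Hence there is $n_0$ such that, for $l>n\ge n_0$,
$$\|\eta_n\|\le1,\quad g_n\ge0,\quad\|g_n\|\le\tau^2,\quad\|g_l-g_n\|\le\tau^2\|\eta_l-\eta_n\|,$$
$$\tau/\sqrt2\le t_n\le2\tau,\qquad\|v_n\|\le\|z_n\|. \tag{4.1}$$

Set $\Gamma(\eta_n)=g_n$ for $n\ge n_0$, and $\Gamma(\xi)=0$ for $\|\xi\|\ge2$. This mapping is $\tau^2$-Lipschitz continuous. Extend it to $\ell^2$ with the same constant, and compose it with the metric projection onto $\{g\ge0:\|g\|\le\tau^2\}$. The prescribed values are unchanged, and we denote the result again by $\Gamma$.

For $x=(p,\xi)\in\mathbb R^2\times\ell^2$, let $t$ be the second coordinate of $p$ and define
$$\Phi(\xi)=\|\xi_++\Gamma(\xi)\|^2-\|\xi_+\|^2,\qquad\chi(x)=\min\left\{1,\ \frac{\min\{t_+,2\tau\}^2}{\max\{\Phi(\xi),\tau^2/2\}}\right\},$$
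$$Sx=\big(Tp,\ \xi_++\chi(x)\Gamma(\xi)\big).$$

We estimate the Lipschitz constant of $S$. The function $\Phi=2\langle\xi_+,\Gamma\rangle+\|\Gamma\|^2$ is $8\tau^2$-Lipschitz continuous on the ball $\|\xi\|\le2$, and hence everywhere, since it vanishes for $\|\xi\|\ge2$. Therefore $\chi$ has Lipschitz constant at most $2\tau^{-2}(4\tau+8\tau^2)\le24/\tau$, and $\chi\Gamma$ has Lipschitz constant at most $24\tau+\tau^2\le\varepsilon$. As $(p,\xi)\mapsto(Tp,\xi_+)$ is nonexpansive, $S$ is $(1+\varepsilon)$-Lipschitz continuous.

We show that $S$ is $(\alpha,\beta)$-generalized hybrid. By convexity and the definition of $\chi$,
$$\|\xi_++\chi(x)\Gamma(\xi)\|^2\le\|\xi_+\|^2+\chi(x)\Phi(\xi)\le\|\xi\|^2+t_+^2.$$
With Lemma 3.7, this gives $\delta(x)\ge0$, and in particular $S0=0$. The expression $\Lambda_0(x,y)$ is the sum of a planar part and an $\ell^2$ part. The planar part is non-negative by Lemma 3.7. The $\ell^2$ component of $Sx$ is $\ge0$ and that of $Bx$ is $\le0$, so each of the three terms in the second form of (2.2) has a non-negative $\ell^2$ part. Thus $\Lambda\ge0$ by (2.1).

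Finally, let $n\ge n_0$. By (4.1), $\Phi(\eta_n)\le t_n^2$ and $\chi(z_n)=1$. Since $s\le\kappa t_n$, we have $T(s,t_n)=(s,0)$. Hence $Sz_n=v_n$, that is,
$$x_{n+1}=\tfrac12SG_a^{m_n}x_n+\tfrac12x_n.$$
We start at $x_{n_0}$ and renumber. By Lemma 3.6, $x_n\rightharpoonup u=(s,0,0)$ and $z_n\rightharpoonup z=(s,\tau,0)\ne u$. If $(\alpha,\beta)\ne(1,1)$, then $\alpha>1$, so $s>0$. In this case $T(s,0)=(s/2,-s/2)$, and therefore $Su\ne u$. □

For the class (2.3), the conclusion fails already at the smallest non-trivial constant. We make no continuity claim for this example.

**Theorem 4.3.** *Let $\gamma>1$, $C=H_0$ and $A=A_0$. Then there exist a mapping $S:H_0\to H_0$ satisfying (2.3) with $\mu=1$ and $F(S)=\{0\}$, steps $a_n\in[\frac15,\frac13]$, positive integers $m_n=O(n^\gamma)$, and a starting point such that (1.1), with $W_n=G_{a_n}^{m_n}$ and $\lambda_n=\frac12$, satisfies $x_n\rightharpoonup(1,0,0)\notin F(S)$.*

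*Proof.* Assume $\gamma<2$ and apply Lemma 3.6 with $b=s=1$. For each $a\in(0,\frac12)$,
$$\|G_a^{m_n}x_n-v_n\|^2\to(1-\rho^2)+(1-\rho)^2=2(1-e^{-a/2}).$$
The limit is strictly increasing in $a$. Let $c>0$ be such that $c^2$ is its value at $a=\frac14$. For fixed $n$, the left side is continuous in $a$. So, for all large $n$, there is $a_n\in[\frac15,\frac13]$ such that $z_n=G_{a_n}^{m_n}x_n$ satisfies $\|z_n-v_n\|=c$ and $\|v_n\|\le\|z_n\|$. These points $z_n$ are distinct, since their $\ell^2$ components have distinct directions, and $\|z_n\|\ge1>c$.

Define $Sz_n=v_n$ for these $n$, $S0=0$, and
$$Sx=x-\min\{2\|x\|,c\}\,\frac x{\|x\|}$$
at all other points. Then, for every $x$,
$$\|Sx\|\le\|x\|,\qquad\|x-Sx\|=\min\{2\|x\|,c\}.$$
In particular, $F(S)=\{0\}$. For all $x,y$, we have both
$$\|x-Sy\|\le\|x-y\|+c\quad\text{and}\quad\|x-Sy\|\le\|x\|+\|y\|\le\|x-y\|+2\|x\|.$$
This is (2.3) with $\mu=1$. A tail of $\{x_n\}$ is an orbit of (1.1), and it converges weakly to $(1,0,0)$. □

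## 5. Applications

Lemma 2.2 and Theorem 4.1 give the following extension of Theorem 1.1 and of the theorem of Takahashi and Toyoda.

**Theorem 5.1.** *Under the standing assumptions, let $\{G_n\}$ be as in Lemma 2.2, and let $W_n=G_n^{m_n}$ with arbitrary positive integers $m_n$. Suppose that $S$ satisfies Condition (C), or is $(\alpha,\beta)$-generalized hybrid with $\beta<1$ or $\alpha<\beta$. Then the three sequences in (1.1) have a common weak limit in $F(S)\cap VI(C,A)$.*

Say that $(E_1)$ is *removable* for a class of mappings if Theorem 1.2 remains true without $(E_1)$, in every Hilbert space, for all $S$ in the class. Theorems 4.1–4.3 and Lemma 2.2 yield the complete answer for the classes considered in [13].

**Theorem 5.2.** *The condition $(E_1)$ is removable*

(1) *for $(\alpha,\beta)$-generalized hybrid mappings if and only if $\beta<1$ or $\alpha<\beta$, and hence for $\lambda$-hybrid mappings if and only if $\lambda>0$;*

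(2) *for mappings satisfying Condition (C);*

(3) *for mappings satisfying (2.3) with constant $\mu$ if and only if $\mu<1$, that is, only when the class consists of identity mappings.*

*The answers are the same if $\{W_n\}$ is restricted to the inner loops of Lemma 2.2 (a), or to those of Lemma 2.2 (b).*

The next result shows that, for the existence of a wrong limit, the requirement $\gamma>1$ in Theorems 4.2 and 4.3 cannot be relaxed to $\gamma=1$.

**Theorem 5.3.** *Under the standing assumptions, let $S$ be quasi-nonexpansive with $I-S$ demiclosed at $0$. Let $\{G_n\}$ be as in Lemma 2.2, and let $W_n=G_n^{m_n}$ with $\sum_n1/m_n=\infty$. Then $\{x_n\}$ has a weak cluster point in $F(S)\cap VI(C,A)$. In particular, it cannot converge weakly to a point outside this set.*

*Proof.* Let $w\in F(S)\cap VI(C,A)$. By the Cauchy–Schwarz inequality and Condition (E) for $\{G_n\}$,
$$\frac{\|x_n-z_n\|^2}{m_n}\le\sum_{j=0}^{m_n-1}\|G_n^{j}x_n-G_n^{j+1}x_n\|^2\le M_1^2M_2(\|x_n-w\|^2-\|z_n-w\|^2).$$
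The right side is summable by Lemma 3.1. Hence there is a subsequence along which $x_n-z_n\to0$ and $x_n\rightharpoonup u$. By Lemma 3.1, $u\in VI(C,A)$ and $z_n-Sz_n\to0$ along this subsequence. Demiclosedness gives $u\in F(S)$. □

**Remark 1.** The exception $(\alpha,\beta)=(1,1)$ in Theorem 4.2 is necessary. For this pair, $\Lambda(x,Sx)\ge0$ gives $S^2=S$. Thus $Sz_n$ lies in the closed convex set $F(S)$. By Lemma 3.1 and Opial's lemma, $(E_2)$ alone makes $\{x_n\}$ and $\{y_n\}$ converge weakly to a common solution. Only the assertion about $\{z_n\}$ fails.

**Remark 2.** The counterexamples must be infinite-dimensional. If $\dim H<\infty$, then Lemma 3.1 gives a subsequence with $x_{n_j}\to u\in VI(C,A)$ and $Sz_{n_j}\to u$. Since $\|z_n-u\|\le\|x_n-u\|$, we also have $z_{n_j}\to u$, and demiclosedness gives $u\in F(S)$. Then $\|x_n-u\|$ decreases to $0$. So in finite dimensions Theorem 1.2 holds without $(E_1)$ for every mapping $S$ that it admits.
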